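# The Convergence Time of Distributed Binary Consensus with Independent Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the four-state consensus algorithm of Bénézit et al. when the initial votes are independent and equal to "yes" with probability $(1+\varepsilon)/2$. The network is any connected graph with an odd number $N$ of nodes, each with a rate-one clock. We bound the expected convergence time by $O(n^2+\log^K N)$, where $n=\min\{N,\varepsilon^{-2}\log(2+\varepsilon^2N)\}$ and $K$ is an absolute constant. For $0\le\varepsilon\le1/2$ the cycle needs time $\Omega(n^2)$, so the bound is sharp for the slowest network whenever $\varepsilon\le\log^{-K}N$. For fixed $\varepsilon>0$, every network converges in polylogarithmic time, although we do not determine the best exponent.

## I. Introduction

In distributed binary voting, the nodes of a network must learn the majority of their initial votes through pairwise exchanges. The algorithm of Bénézit et al. [2] does this without error, using two bits per node. Shang et al. [1] bounded its expected convergence time on an arbitrary graph by $O(N^4\log N)$ clock ticks. They later improved this to $O(N^3\log N)$ ticks [3], which is $O(N^2\log N)$ in the time of one node's clock.

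The motivating example in [1] is a field of sensors deciding whether an earthquake is taking place. The votes of such sensors are noisy observations of one event, whereas the analysis lets an adversary place them. This suggests a question: *if the sensors err independently, how slow can the topology alone make the algorithm?*

Other general bounds also cover adversarial votes. The spectral bounds of Draief and Vojnović [4] and Rybicki et al. [5] are at least of order $N^2$ on a cycle, even with a two-thirds majority. Mertzios et al. [6] consider randomly placed votes, but for the error probability of a three-state protocol.

The closest results concern linear dynamics. Elboim, Peres and Peretz [7] showed that real-valued edge averaging, started from bounded i.i.d. values, reaches accuracy $\varepsilon$ in expected time $O(\varepsilon^{-4}\log^2(N/\varepsilon))$ on every graph; see also [8]. For independent two-type annihilating walks on $\mathbb Z$, Bramson and Lebowitz [9] found density of order $t^{-1/4}$ in the balanced case, and minority density $e^{-\Theta(\sqrt t)}$ otherwise. In both models the mean profile solves the heat equation. For the four-state algorithm it does not, because a meeting of opposite strong opinions transports only half of what a linear rule would.

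We control this nonlinearity on every graph and obtain the following expected times.

| Bias | Slowest network on $N$ nodes |
|---|---|
| $0\le\varepsilon\le N^{-1/2}$ | $\Theta(N^2)$ |
| $N^{-1/2}\le\varepsilon\le\log^{-K}N$ | $\Theta(\varepsilon^{-4}\log^2(2+\varepsilon^2N))$ |
| $\log^{-K}N\le\varepsilon\le1/2$ | between $\Omega(\varepsilon^{-4}\log^2N)$ and $(\log N)^{O(1)}$ |

Section II sets up the model. Section III proves the upper bound, Section IV proves the lower bound for cycles, and Section V concludes.

## II. Problem Statement

Let $\mathcal G$ be a connected simple graph on a set $V$ of $N\ge3$ nodes. We take $N$ odd to exclude ties. Each node has a rate-one Poisson clock and contacts a uniformly chosen neighbor when it ticks. An edge $e=\{x,y\}$ is therefore activated at rate
$$w_e=\frac1{d_x}+\frac1{d_y},$$
where $d_x$ is the degree of $x$. The rates sum to $N$, so our expected times are converted to ticks by multiplying by $N$.

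The states are strong and weak opinions, ordered as $S^-<W^-<W^+<S^+$. At an activation, each endpoint updates according to its own state (row) and its partner's state (column).

| | $S^-$ | $W^-$ | $W^+$ | $S^+$ |
|---|---|---|---|---|
| $S^-$ | $S^-$ | $W^-$ | $W^-$ | $W^+$ |
| $W^-$ | $S^-$ | $W^-$ | $W^+$ | $S^+$ |
| $W^+$ | $S^-$ | $W^-$ | $W^+$ | $S^+$ |
| $S^+$ | $W^-$ | $W^+$ | $W^+$ | $S^+$ |

**Definition 1 (Convergence Time).** $T$ is the first time at which all states have the same sign.

**Definition 2 (Independent Votes).** The votes have *bias* $\varepsilon$ if the nodes start independently, in $S^+$ with probability $(1+\varepsilon)/2$ and in $S^-$ otherwise.

Think of the opinions as carried by tokens. At an activation two tokens *meet* and exchange places. Opposite strong tokens both become weak, which we call an *annihilation*. A weak token that meets a strong one takes its sign.

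The *charge* $\sigma_t(x)$ is $\pm1$ if $x$ is in state $S^\pm$, and $0$ otherwise. We write $\sigma^\pm$ for its positive and negative parts. An activation of $\{x,y\}$ replaces $\sigma(x)$ by $\sigma(x)+\operatorname{sgn}(\sigma(y)-\sigma(x))$, and symmetrically at $y$.

The table is nondecreasing along rows and columns, so ordered configurations stay ordered under the same activations. The charge update also conserves the total charge. Comparing two charge configurations with their pointwise maximum and minimum then shows that it is a *contraction*: it never increases $\|\sigma-\sigma'\|_1$. Related couplings for independent walks appear in [10].

By Lemmas 2 and 4 of [3], any two tokens meet within an expected $12N^3$ ticks, from any positions. If every pair meets in $[0,t/2]$ and again in $[t/2,t]$, then $T\le t$. Iterating Markov's inequality gives
$$\Pr(T>t)\le CN^2e^{-ct/N^2}.\tag{1}$$
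Throughout, $c$ and $C$ denote positive absolute constants.

## III. An Upper Bound for Independent Votes

Set $n=\min\{N,\varepsilon^{-2}\log(2+\varepsilon^2N)\}$, with $n=N$ when $\varepsilon=0$.

**Theorem 1.** *There are absolute constants $C$ and $K$ such that, for every connected graph of odd size $N$ and independent votes of bias $\varepsilon\in[0,1]$,*
$$\mathbb E T\le C\,(n^2+\log^KN).$$

The proof is a bootstrap. If strong opinions are sparse, the charge follows the heat equation closely. If it follows the heat equation, strong opinions become sparser still. After finitely many rounds, the nonlinear error is smaller than the noise in the votes.

### A. Definition and Notation

We assume that $N$ is large, and put $\ell=\log N$ and $t_{\max}=N^2\ell^2$. Norms and inner products use counting measure. For an edge $e=\{y,z\}$ with a fixed orientation, let $\nabla f(e)=f(y)-f(z)$ and $\bar f(e)=f(y)+f(z)$.

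Each token performs the biased random walk of [1], with generator
$$Lf(x)=\sum_yw_{xy}(f(y)-f(x)).$$
The semigroup $P_t=e^{tL}$ has a symmetric kernel $p_t$. We write
$$\mathcal E(f)=\sum_ew_e(\nabla f)^2,\qquad \theta(t)=\max\{2/N,\,4/\sqrt t\}.$$

An event is *negligible* if its probability is $O(N^{-k})$ for every $k$, uniformly over graphs and the stated parameters. We write $X\prec Y$ if $X\le\ell^KY$ outside a negligible event, for some constant $K$. For example, $\theta(t)\prec t^{-1/2}$ for $t\le t_{\max}$. The value of $K$ may change between statements.

**Definition 3 (Sparsity).** $H(a)$ is the statement that
$$\big\|P_t|\sigma_t|\big\|_\infty\prec t^{-a}\qquad\text{for all }1\le t\le t_{\max}\text{ and }|\varepsilon|\le t^{-a}.$$

Besides the inequalities of Hoeffding and Efron–Stein, we use three standard facts.

* **Negative correlation** [11, Prop. VIII.1.7]. If $A_r$ is the set of positions at time $r$ of the tokens that started in $A$, then $\Pr(B\subseteq A_r)\le\prod_{y\in B}P_r1_A(y)$.
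* **Freedman's inequality** [12], in its continuous-time form. If a martingale starts at $0$ and has jumps at most $b$, then $\Pr(|M_t|\ge z,\ \langle M\rangle_t\le s)\le2e^{-z^2/(2s+2bz)}$.
* **Khasminskii's argument.** Let $Z$ be adapted, right-continuous and nondecreasing, with $Z_0=0$. If its jumps are at most $b$ and $\mathbb E[Z_\infty-Z_r\mid\mathcal F_r]\le b$ for all $r$, then $\Pr(Z_\infty>3kb)\le2^{-k}$. This follows from Markov's inequality at the successive crossings of multiples of $3b$.

The tokens that are strong at time $r$ were strong at every time $s\le r$. For $c_y\in[0,1]$, expanding a product and using negative correlation gives
$$\mathbb E\exp\Big(\sum_yc_y1_{A_r}(y)\Big)\le\exp\Big(2\sum_yc_yP_r1_A(y)\Big).$$
Apply this from time $s$, with $c_y=p_u(x,y)/\theta(u)$. Outside a negligible event,
$$\big\|P_u|\sigma_r|\big\|_\infty\le2\big\|P_{u+r-s}|\sigma_s|\big\|_\infty+\ell^2\theta(u).\tag{2}$$

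### B. The Analogy with Heat Flow

The first lemma combines the shortest-path resistance estimate used in [3] with Nash's method and Stein's analyticity argument.

**Lemma 1.** *(a) For all $x,y,t$ we have $p_t(x,y)\le\theta(t)$. The spectral gap of $-L$ is at least $1/(3N^2)$.*

*(b) Let $t\ge1$, $f=p_t(x,\cdot)$ and $\alpha=f+1/N$. Then*
$$\sum_ew_e\frac{(\nabla f)^2}{\bar\alpha}\le\frac{C\ell^2}t,\qquad\sum_ew_e|\nabla f|\prec t^{-1/2}.$$

*Proof.* (a) Regard the $w_e$ as conductances. Let $f\ge0$ have sum $1$ and maximum $\mu\ge2/N$. The set $S=\{f>\mu/2\}$ has size less than $2/\mu\le N$.

Take a shortest path from a maximizer to $V\setminus S$, and let $z$ be its last node in $S$. The nodes before $z$ have all their neighbors in $S$, and no node is adjacent to more than three of them. Their degrees therefore sum to at most $3|S|$, which bounds the resistance of the path up to $z$. If $z$ has $j\ge1$ neighbors outside $S$, those edges have total conductance at least $j/(j+|S|-1)\ge1/|S|$.

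The resistance from the maximizer to $V\setminus S$ is thus at most $4|S|\le8/\mu$. Dirichlet's principle gives $\mathcal E(f)\ge\mu^3/32$.

For $f=p_t(x,\cdot)$, put $g(t)=\|f\|_2^2=p_{2t}(x,x)\le\mu$. Then $g'=-2\mathcal E(f)\le-g^3/16$ while $g\ge2/N$. Integration gives $p_t(x,x)\le\theta(t)$, and Cauchy–Schwarz gives the off-diagonal bound.

The same degree count bounds every two-point resistance by $3N$. Hence $\|f\|_2^2\le3N^2\mathcal E(f)$ for every $f$ of mean zero.

(b) For $\|g\|_\infty\le1$, the entire function $z\mapsto P_zg(x)$ is bounded by $\sqrt N$ on $\operatorname{Re}z\ge0$ and by $1$ on the positive axis. By the three-lines theorem in $\log z$, it is bounded by $e$ for $|\arg z|\le\pi/\ell$. Cauchy's estimate gives $\|Lf\|_1\le C\ell/t$.

Since $(a-b)^2/(a+b)\le(a-b)(\log a-\log b)$, the first sum is at most $\langle-Lf,\log\alpha\rangle\le C\ell^2/t$.

Call the second sum $\Gamma$. The form of the rates gives
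$$\sum_{e=\{y,z\}}w_e\min\{\alpha(y),\alpha(z)\}\le\sum_y\alpha(y)=2.$$
So $\sum_ew_e\bar\alpha\le4+\Gamma$, and Cauchy–Schwarz gives $\Gamma^2\le(C\ell^2/t)(4+\Gamma)$. ∎

Below, $\sum_{\rm ann}$ runs over annihilations, and each summand is evaluated at the time and edge of the annihilation.

**Lemma 2.** *(a) Fix $x$, $t$ and $v>0$, and let $f_r=p_{t+v-r}(x,\cdot)$. Then*
$$P_v\sigma_t(x)-P_{t+v}\sigma_0(x)=M_t+D_t,\qquad|D_t|\le\sum_{{\rm ann\ in\ }(0,t]}|\nabla f|.$$
*Here $M$ is a martingale starting at $0$, with jumps at most $2\theta(v)$ and*
$$\langle M\rangle_t=\int_0^t\sum_ew_e(\nabla f_r)^2(\nabla\sigma_r)^2\,dr.$$

*(b) If $g_r\ge0$ solves $\partial_rg=-Lg$ on $[0,t]$, then*
$$\mathbb E\Big[\sum_{{\rm ann\ in\ }(r,t]}\bar g\ \Big|\ \mathcal F_r\Big]\le\langle g_r,|\sigma_r|\rangle.$$

*Proof.* A swap across $e$ changes $\langle f_r,\sigma\rangle$ by $-\nabla f_r\nabla\sigma$. Between activations, its derivative is $\sum_ew_e\nabla f_r\nabla\sigma$. Let $M$ accumulate this derivative together with the swap increments at all activations. It is a compensated jump process with the stated properties. At an annihilation $|\nabla\sigma|=2$ and the true increment is half the swap increment, so the two differ by $|\nabla f_r|$.

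For (b), apply the same computation to $|\sigma|$. An annihilation lowers $\langle g,|\sigma|\rangle$ by $\bar g$, whereas a swap there would leave it unchanged. Hence $\langle g_r,|\sigma_r|\rangle+\sum_{{\rm ann\ in\ }(0,r]}\bar g$ is a martingale. ∎

### C. Meetings and the Density of Strong Opinions

**Lemma 3.** *For any symmetric edge rates and any starting charge $\sigma$, the expected number of annihilations in time $v/2$ is at least $\frac14\langle\sigma^-,P_v\sigma^+\rangle$. A weak token at $x$ meets an initially $S^+$ token in that time with probability at least $\frac13P_v\sigma^+(x)$.*

*Proof.* Put $h_r=p_{v-2r}$. Give a meeting at time $r$ on $\{y,z\}$ the weight
$$g_r(y,z)=h_r(y,y)+h_r(z,z)-2h_r(y,z)\in[0,2].$$
We have $(\partial_r+L_y+L_z)h_r=0$. The generator $L^{(2)}$ of two tokens differs from $L_y+L_z$ only in replacing jumps onto each other by a swap. Since $h_r$ is symmetric,
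$$(\partial_r+L^{(2)})h_r=-w_{yz}\,g_r(y,z)\qquad(y\ne z).$$
Also, $h_{v/2}$ vanishes off the diagonal. So for tokens at $y$ and $z$ at time $r$, the expected total weight of their meetings in $(r,v/2]$ is $h_r(y,z)$. Summing over $z$, all future meetings of one token have expected weight at most $1$.

The meetings between initially $S^+$ and initially $S^-$ tokens have expected total weight $\langle\sigma^-,P_v\sigma^+\rangle$. Each of them is an annihilation or involves a token annihilated earlier. By the strong Markov property, each annihilation accounts for expected weight at most $2+1+1$.

For the weak token, its first meeting with an initially $S^+$ token and all its later meetings account for expected weight at most $2+1$. ∎

To start the bootstrap we need a density bound that does not rely on the heat equation for the charge. We obtain it from the symmetry of fair votes.

**Lemma 4.** *$H(1/18)$ holds.*

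*Proof.* Let $\delta=t^{-1/18}\ge|\varepsilon|$. Put
$$v=\delta^{-4},\qquad J=\lceil\delta^{-2}\rceil,\qquad s=Jv/2\le\delta^{-6}.$$
Call $S\subseteq V$ *good* if $m=|S|\ge\delta^{-8}$ and its boundary edges have total rate $w(\partial S)\le\delta^7m$. We claim that, for each fixed good set,
$$\sum_{y\in S}|\sigma_s(y)|\prec\delta m.\tag{3}$$

Let $\eta$ be the charge process on $S$ that uses the same votes but only the activations inside $S$. Extend it by zero outside $S$. Let $Q$ be the semigroup of the rates inside $S$, and let $Z_r=\|\eta_r\|_1$.

First suppose that $\varepsilon=0$. Given the activations, $\eta_r$ is an odd function of the votes, so it has mean zero. By contraction, changing one vote changes $\eta_r$ by at most $2$ in $\|\cdot\|_1$. Efron–Stein, applied to $P_{v/2}\eta_r$, gives
$$\mathbb E\langle\eta_r,P_v\eta_r\rangle\le m\theta(v)\le4\delta^2m.$$
The walks of $P$ and $Q$ can be coupled until the first boundary crossing. Summed over starting points in $S$, the probability of a crossing by time $v$ is at most $v\,w(\partial S)\le\delta^3m$. Therefore $\mathbb E\langle\eta_r,Q_v\eta_r\rangle\le6\delta^2m$.

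By Cauchy–Schwarz, $\langle|\eta_r|,Q_v|\eta_r|\rangle\ge Z_r^2/m$. Since $Z$ is nonincreasing, for $r\le s$ we get
$$4\,\mathbb E\langle\eta_r^-,Q_v\eta_r^+\rangle\ge(\mathbb EZ_s)^2/m-6\delta^2m.$$
Apply Lemma 3 on $J$ consecutive intervals of length $v/2$. There are at most $m/2$ annihilations in total, so $(\mathbb EZ_s)^2\le14\delta^2m^2$.

For $|\varepsilon|\le\delta$, couple the votes with fair ones. By contraction, $\mathbb EZ_s$ changes by at most $\delta m$.

Now reveal the votes one by one, and then the activations in time order. By contraction, the Doob martingale of $Z_s$ has jumps at most $2$. The total rate inside $S$ is at most $m$, so its predictable variation is at most $4m(1+s)\le8\delta^2m^2$. Freedman's inequality gives $Z_s\prec\delta m$.

Finally, $\sum_{y\in S}|\sigma_s(y)-\eta_s(y)|$ is at most the number of boundary activations. This number is Poisson with mean at most $\delta m$, which proves (3).

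Fix $x$ and write $p_t(x,\cdot)=\int_0^{\theta(t)}1_{S_\lambda}\,d\lambda$, where $S_\lambda=\{p_t(x,\cdot)>\lambda\}$. These sets are deterministic, and at most $N$ of them are distinct and nonempty. Their contributions to $P_t|\sigma_s|(x)$ are as follows.

* Good sets contribute $\prec\delta$, by (3).
* Sets smaller than $\delta^{-8}$ contribute at most $\delta^{-8}\theta(t)\prec\delta$.
* The others contribute at most $\delta^{-7}\int w(\partial S_\lambda)\,d\lambda=\delta^{-7}\sum_ew_e|\nabla p_t(x,\cdot)|\prec\delta^2$.

So $\|P_t|\sigma_s|\|_\infty\prec\delta$. Inequality (2), with $u=r=t$, finishes the proof. ∎

### D. Tracking the Heat Flow

An annihilation needs two strong tokens on one edge. For this reason, density $\rho$ produces a nonlinear error of roughly $\rho^{3/2}$, which is much smaller than $\rho$.

**Lemma 5.** *Assume $H(a)$ for some $0<a\le1/5$. Let $1\le t\le t_{\max}$, $|\varepsilon|\le t^{-a}$ and $v=t^{0.72}$. For each $t'\in[t/2,t]$,*
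$$\|P_v\sigma_{t'}-P_{t'+v}\sigma_0\|_\infty\prec t^{-1.3a}.$$

*Proof.* We may assume that $t$ exceeds a large constant. Put $u=t^{0.4}$ and $\rho(r)=\min\{1,r^{-a}\}$.

*Sparsity at all times.* For fixed $r\le t$, $H(a)$ and (2) with $s=r/2$ give $\|P_u|\sigma_r|\|_\infty\prec\rho(r)$. The case $r<2$ is trivial. For a sufficiently large $K$, let $\zeta$ be the first time at which $\|P_u|\sigma_r|\|_\infty\ge\ell^K\rho(r)$.

With probability $1/e$, no activation occurs in the $1/N$ time units after $\zeta$. The inequality then persists until the next point of a grid on $[0,t]$ of mesh at most $1/N$. A union bound over the grid shows that $\{\zeta\le t\}$ is negligible.

Let $r\ge r_0+u$ and $y\ne z$. Conditioning at time $r-u$ and using negative correlation gives
$$\begin{aligned}\mathbb E\big[1_{\zeta\ge r}|\sigma_r(y)|\ \big|\ \mathcal F_{r_0}\big]&\le\ell^K\rho(r_0),\\ \mathbb E\big[1_{\zeta\ge r}|\sigma_r(y)\sigma_r(z)|\ \big|\ \mathcal F_{r_0}\big]&\le\ell^{2K}\rho(r_0)^2.\end{aligned}\tag{4}$$

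*Time windows.* Fix $x$, and apply Lemma 2 with $f_r=p_{t'+v-r}(x,\cdot)$. Put
$$\alpha_r=f_r+1/N,\qquad q_r=(\nabla f_r)^2/\bar\alpha_r,\qquad I_r=\sum_ew_eq_r(e).$$
Cut $[0,t']$ at those points $2u,4u,8u,\dots$ that are at most $t/4$. This gives $O(\ell)$ windows $(s,s']$, the last of which has $s>t/8$. Let $\kappa=v$ for the last window and $\kappa=t$ for the others. By Lemma 1(b), in each window
$$I_r\prec1/\kappa,\qquad\int_s^{s'}I_r\,dr\prec s'/t.$$

Fix $r_0$ in a window and work on $\{\zeta>r_0\}$. Write $\mathbb E_0$ for expectation given $\mathcal F_{r_0}$, and let the sums below run over $(r_0,\min\{s',\zeta\}]$. The following bounds on $\mathbb E_0$ hold with no exceptional event.

*The nonlinear term.* Since $v\ge u$, Lemma 2(b) gives
$$\mathbb E_0\sum_{\rm ann}\bar\alpha\le\langle\alpha_{r_0},|\sigma_{r_0}|\rangle\le2\big\|P_u|\sigma_{r_0}|\big\|_\infty\prec\rho(s).$$
Bound the annihilation rate on $e$ by $w_e$ during the first $u$ time units after $r_0$, and use (4) afterwards. This gives
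$$\mathbb E_0\sum_{\rm ann}q\prec u/\kappa+\rho(s)^2s'/t.$$
By Cauchy–Schwarz and $a\le1/5$,
$$\Big(\mathbb E_0\sum_{\rm ann}|\nabla f|\Big)^2\prec\frac{\rho(s)u}\kappa+\frac{\rho(s)^3s'}t\prec t^{-0.6}+t^{-a-0.32}+t^{-3a}\prec t^{-2.6a}.$$
Each summand $|\nabla f|$ is at most $\theta(v)\prec t^{-0.36}$. Apply Khasminskii's argument in each window, to the sum stopped at $\zeta$. Adding the windows gives $|D_{t'}|\prec t^{-1.3a}$.

*The martingale term.* On $e=\{y,z\}$ we have $(\nabla f_r)^2\le3\theta(v)q_r$ and $(\nabla\sigma)^2\le2(|\sigma(y)|+|\sigma(z)|)$. By the first bound in (4), the conditional expectation of the remaining increase of $\langle M\rangle$ in the window, up to $\zeta$, is
$$\prec\theta(v)\big(u/\kappa+\rho(s)s'/t\big)\prec t^{-0.36-a}\le t^{-2.6a}.$$
Khasminskii's argument gives $\langle M\rangle_{t'}\prec t^{-2.6a}$, and Freedman's inequality gives $|M_{t'}|\prec t^{-1.3a}$. Take a union bound over $x$. ∎

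**Lemma 6.** *Assume $H(a)$ for some $0<a\le1/5$. There is a constant $K$ such that, for $\ell^K\le t\le t_{\max}$ and $|\varepsilon|\le t^{-a}$, the following holds outside a negligible event. If*
$$\min_xP_{t/2}\sigma_0(x)\ge t^{-1.28a},$$
*then all opinions are positive at time $t$. The same holds with the signs reversed.*

*Proof.* Let $v=t^{0.72}$, and fit $J=\lfloor t^{0.28}\rfloor$ consecutive slots of length $v/2$ into $[t/2,t]$. Applying $P_r$ cannot decrease a minimum. So for large $K$, Lemma 5 shows that outside a negligible event the hypothesis implies
$$P_v\sigma^+\ge t^{-0.26}\quad\text{at every node, at the start of every slot.}\tag{5}$$

By Lemma 3, a slot that starts with this bound multiplies the expected number of $S^-$ tokens by at most $1-t^{-0.26}/4$. Once no $S^-$ remains, the same is true of the $W^-$ tokens. The probability that (5) holds and a negative opinion survives is therefore at most
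$$2N(1-t^{-0.26}/4)^{\lfloor J/2\rfloor}\le2Ne^{-ct^{0.02}}.$$
This is negligible if $K\ge100$. ∎

**Theorem 2.** *$H(1/5)$ and $H(1/4)$ hold. In particular, with fair independent votes, the number of strong opinions at any time $t\in[1,N^2]$ is $\prec Nt^{-1/4}$.*

*Proof.* By Lemma 4, it suffices to show that $H(a)$ implies $H(a')$ whenever $a\le1/5$ and $a<a'\le5a/4$. The claim is trivial for $t\le\ell^K$, so assume that $t>\ell^K$ with $K$ large.

Run the algorithm with bias $\varepsilon'=\ell^2t^{-a'}\le t^{-a}$. By Hoeffding's inequality, outside a negligible event,
$$\|P_{t/2}\sigma_0-\varepsilon'\|_\infty\le\ell\,\theta(t)^{1/2}\le\varepsilon'/2.$$
Lemma 6 gives $\sigma_t\ge0$, and Lemma 5 gives $P_v\sigma_t\le2\varepsilon'$. Hence $P_t|\sigma_t|\le2\varepsilon'$. The same bound holds for bias $-\varepsilon'$.

For $|\varepsilon|\le t^{-a'}$, couple the three runs so that $\sigma^{(-\varepsilon')}\le\sigma^{(\varepsilon)}\le\sigma^{(\varepsilon')}$. Then $|\sigma^{(\varepsilon)}|\le|\sigma^{(-\varepsilon')}|+|\sigma^{(\varepsilon')}|$, so $P_t|\sigma_t^{(\varepsilon)}|\le4\varepsilon'$. ∎

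### E. Convergence Speed Analysis

Let $F(t)$ be the probability that $P_{t/2}\sigma_0$ is neither at least $t^{-0.256}$ everywhere nor at most $-t^{-0.256}$ everywhere. By Theorem 2, Lemma 6 applies with $a=1/5$. So there is $K\ge100$ such that, up to a negligible term,
$$\Pr(T>t)\le F(t)\qquad\text{for }\ell^K\le t\le\min\{\varepsilon^{-5},t_{\max}\}.\tag{6}$$
What remains is an estimate for the linear heat flow.

**Lemma 7.** *(a) If $\varepsilon>0$ and $16\varepsilon^{-4}\le t\le N^2$, then*
$$F(t)\le\Pr\big(\min P_{t/2}\sigma_0<\varepsilon/2\big)\le CNt^{-1/2}e^{-c\varepsilon^2\sqrt t}.$$

*(b) If $0\le\varepsilon\le1/2$ and $t\ge N^2$, then $F(t)\le C(e^{-ct/N^2}+N^{-0.012})$.*

*Proof.* (a) The first inequality holds because $t^{-0.256}\le\varepsilon/2$. Put $Y(y)=(3\varepsilon/4-P_{t/4}\sigma_0(y))_+$. If $P_{t/2}\sigma_0(x)<\varepsilon/2$ for some $x$, then
$$\varepsilon/4\le P_{t/4}Y(x)\le\theta(t/4)\sum_yY(y).$$
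Integrating Hoeffding's bound gives $\mathbb EY(y)\le Ct^{-1/4}e^{-c\varepsilon^2\sqrt t}$. Now use Markov's inequality and $t^{-1/4}\le\varepsilon$.

(b) Let $\mu$ be the average of $\sigma_0$, and let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-L$. By Lemma 1(a), $\operatorname{tr}P_{t/4}\le8$ and
$$\mathbb E\|P_{t/2}\sigma_0-\mu\|_\infty^2\le\theta(t/2)\sum_{k\ge2}e^{-\lambda_kt/2}\le\frac CNe^{-t/(12N^2)}.$$
Put $b=e^{-t/(36N^2)}$. By Markov's inequality, this norm exceeds $b/\sqrt N$ with probability at most $Cb$. The number of "yes" votes has atoms of size at most $C/\sqrt N$, so
$$\Pr\big(|\mu|\le b/\sqrt N+N^{-0.512}\big)\le C(b+N^{-0.012}).$$
Outside these two events, $P_{t/2}\sigma_0$ has one sign and magnitude at least $N^{-0.512}\ge t^{-0.256}$. ∎

*Proof of Theorem 1.* We integrate $\Pr(T>t)$. By (1), the range $t>t_{\max}$ contributes $o(1)$. Negligible terms on $[0,t_{\max}]$ also contribute $o(1)$. Let $C_0$ be a large constant.

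*Case 1: $\varepsilon^2N\le C_0$.* Here $n\ge cN$. By (6) and Lemma 7(b),
$$\mathbb ET\le N^2+\int_{N^2}^{t_{\max}}F(t)\,dt+o(1)=O(N^2).$$

*Case 2: $\varepsilon^2N>C_0$ and $\varepsilon\le\ell^{-K}$.* Put
$$t_0=\big(C_1\varepsilon^{-2}\log(\varepsilon^2N)\big)^2,\qquad t_1=\min\{N^2,\varepsilon^{-5}\}.$$
Choose $C_1$ large, and then $C_0$ large. Then $\max\{\ell^K,16\varepsilon^{-4}\}\le t_0\le t_1$ and $t_0=O(n^2)$. On $[t_0,t_1]$, the prefactor $Nt^{-1/2}\le\varepsilon^2N$ in Lemma 7(a) is absorbed by the exponential. So $F(t)\le Ce^{-c\varepsilon^2\sqrt t}$ there, and this integrates to $O(\varepsilon^{-4})$.

If $\varepsilon\ge N^{-0.45}$, then $\varepsilon^2\sqrt{t_1}\ge\ell^2$, so $\Pr(T>t_1)$ is negligible.

Otherwise $t_1=N^2$, and (6) applies up to $t_{\max}$. For $t\ge N^2$, bound $\Pr(T>t)$ by the geometric mean of the bound at $N^2$ and the bound in Lemma 7(b). The resulting integral is $O(N^2e^{-c\varepsilon^2N})=O(\varepsilon^{-4})$.

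*Case 3: $\varepsilon>\ell^{-K}$.* With bias $\ell^{-K}$, Lemmas 6 and 7(a) show that all opinions are positive at time $\ell^{5K}$, outside a negligible event. By monotonicity, the same holds for every larger bias. Hence $\mathbb ET\le\ell^{5K}+o(1)$.

Renaming $5K$ as $K$ gives the theorem. ∎

## IV. Cycle Networks

**Theorem 3.** *On the cycle of odd size $N$, with independent votes of bias $0\le\varepsilon\le1/2$, we have $\mathbb ET\ge cn^2$.*

*Proof.* All edge rates equal $1$. Let $m=\lfloor c_0n\rfloor$ for a small constant $c_0$, and let $t=m^2$. Since $n\ge c\log N$, we may assume that $m$ is large.

*Tracking.* Fix the votes and a node $x$, and apply Lemma 2 with $v=t$. Then
$$\mathbb EM_t^2\le4\int_0^t\mathcal E(f_r)\,dr\le2\|f_t\|_2^2\le C/m.$$
Index the edge $\{y,y+1\}$ by $y$. On the cycle $\nabla$ commutes with $P_r$, so $|\nabla f_r|\le g_r$, where $g_r=P_{t-r}|\nabla f_t|$. Lemma 2(b) gives $\mathbb E|D_t|\le\|\nabla f_t\|_1$.

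The displacement of the walk is a difference of independent Poisson$(t)$ variables. A Poisson$(t)$ law is within $C/\sqrt t$ of its unit shift in total variation, so $\|\nabla f_t\|_1\le C/m$. Therefore
$$\mathbb E\big[\,|P_t\sigma_t(x)-P_{2t}\sigma_0(x)|\ \big|\ \sigma_0\big]\le C_1m^{-1/2}.$$

Put $b=4C_1m^{-1/2}$, and suppose that $P_{2t}\sigma_0$ takes a value at most $-b$ and a value at least $b$. With conditional probability at least $1/2$, $P_t\sigma_t$ then takes both signs, which forces $T>t$. Since $\sigma_0$ stochastically dominates $-\sigma_0$, it suffices to prove
$$\Pr\big(\min P_{2t}\sigma_0\le-b\big)\ge3/4.\tag{7}$$

*A region of wrong votes.* Choose $k=\lfloor N/(15m)\rfloor$ disjoint arcs of radius $7m$, with centers $x_i$. By Chebyshev's inequality, arc $i$ carries at least $0.9$ of the mass of $p_{2t}(x_i,\cdot)$. Write
$$P_{2t}\sigma_0(x_i)=\varepsilon+X_i+Y_i,$$
where $X_i$ and $Y_i$ are the centered contributions from inside and outside arc $i$. Each has variance at most $\theta(4t)=2/m$.

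Put $\lambda=\varepsilon+b+15m^{-1/2}$, and lower the mean of the votes in arc $i$ by $2\lambda$. This is possible for large $m$ because $\varepsilon\le1/2$. Under the new law, $X_i\le-\lambda$ has probability at least $1/2$, by Chebyshev's inequality. The relative entropy of the new law is at most $80m\lambda^2$. The entropy inequality therefore gives
$$p:=\Pr(X_i\le-\lambda)\ge\tfrac14e^{-160m\lambda^2}\ge c\,e^{-320\varepsilon^2m}.$$
We have $\varepsilon^2m\le c_0\log(2+\varepsilon^2N)$ and $k\ge(c/c_0)(2+\varepsilon^2N)^{1/2}$. So $kp\ge10$ if $c_0$ is small enough.

Let $U$ count the arcs with $X_i\le-\lambda$ and $Y_i\le15m^{-1/2}$. Since $X_i$ and $Y_i$ are independent, $\mathbb EU\ge0.99kp$. Since the $X_i$ are independent, $\mathbb EU^2\le kp+(kp)^2$. Hence
$$\Pr(U>0)\ge\frac{(\mathbb EU)^2}{\mathbb EU^2}\ge\frac34.$$
This proves (7), and so $\Pr(T>m^2)\ge1/4$. ∎

**Corollary 1.** *Let $N$ be odd and let the votes be independent with bias $0\le\varepsilon\le\log^{-K}N$. The maximum of $\mathbb ET$ over connected graphs on $N$ nodes is $\Theta(n^2)$, and the cycle attains this order. For fair votes this is $\Theta(N^3)$ clock ticks.*

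*Proof.* In this range $\log^KN=O(n^2)$, so Theorems 1 and 3 match. ∎

## V. Conclusions

With independent votes of any fixed positive bias, the two-bit algorithm computes the exact majority in polylogarithmic expected time on every connected network of odd size. For biases at most $\log^{-K}N$, we determined the time on the slowest network up to a constant factor. In particular, the logarithm in the $O(N^3\log N)$ tick bound of [3] disappears for fair votes.

The constant $K$ produced by the bootstrap is large, and for fixed bias a gap remains between $\log^2N$ and $\log^KN$. We expect $\log^2N$ to be the right order, as it is for real-valued averaging, but we have not proved this.
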